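# Conflict Resolution with Guided Restarts and the Cost of Chernikov's Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the conflict resolution method for linear inequalities can be under a good strategy. Suppose that the algorithm may restart and delete derived constraints, as directed by a guide that solves auxiliary linear programs. We show that, after one variable is added, it refutes every unsatisfiable system in $n$ variables in $n^{O(\log n)}$ times polynomially many bit operations. This holds for every variable order and every conflict selection rule. No method obeying Chernikov's redundancy rule can match this. There are systems of $n+1$ inequalities on which every refutation by pairwise combinations that obeys the rule has length $2^{\Omega(n)}$, whatever the order of elimination. Finally, a randomised variant that resolves on blocks of variables needs no guide and takes subexponential expected time.

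## 1 Introduction

Korovin, Tsiskaridze and Voronkov [14] introduced the conflict resolution algorithm CRA. It performs a Fourier-Motzkin step only when the current assignment violates the conclusion. They left two questions open. Can better strategies and modifications make the method competitive with the simplex and interior point methods? Can its notion of redundancy be combined with classical restrictions such as Chernikov's rule?

We study the worst-case form of both questions. For the first, counting inferences is not enough. One inference can double the length of the coefficients, so a short derivation may take exponential time to write down. Chernikov's rule limits how many input constraints a derived constraint may use, and is a standard way of keeping elimination under control. We prove three results about systems of $m$ constraints in $n$ variables.

1. **With guided restarts, CRA takes quasi-polynomial time** (Theorem 1 and Corollary 1). If a system has a solution satisfying all constraints strictly, any facet of its projection onto the lowest variables can be derived in $n^{O(\log n)}$ times polynomially many bit operations. Refuting an arbitrary unsatisfiable system reduces to this case by adding one variable. The order and the conflict selection rule are arbitrary. The guide chooses assignments and deletions, and it does so by solving linear programs.

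2. **Chernikov's rule forces exponential length** (Theorem 2). There is an unsatisfiable system of $n+1$ constraints whose refutations by pairwise combinations all have $2^{\Omega(n)}$ lines if they obey the rule. No variable order is assumed, so the bound covers dynamic orders, restarts and every heuristic. If each line may use $r\le n/20$ more input constraints than the rule permits, the bound is $2^{\Omega(n/(r+1))}$. This exponent is optimal up to a factor $O(\log(r+2))$.

3. **Without a guide, subexponential time is possible** (Theorem 3). A randomised variant that resolves on $\lceil\sqrt n\,\rceil$ variables at a time takes expected time $(m+n)^{O(\sqrt n)}$ times a polynomial in the coefficient length.

Thus adding Chernikov's rule to conflict resolution can turn a quasi-polynomial running time into an exponential one. These results concern the power of elimination methods. They do not improve the complexity of linear programming itself, and we do not obtain a polynomial time bound.

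Sections 2 and 3 fix notation and recall the facts about elimination that we need. Sections 4, 5 and 6 prove the three results. Section 7 discusses earlier work.

## 2 Preliminaries

The variables are ordered as $x_n\succ\dots\succ x_1$. A *constraint* is an affine function $c$ with rational coefficients, read as the inequality $c\ge0$. We identify constraints that differ by a positive factor. A constraint has *size at most* $\beta$, where $\beta\ge1$, if it can be scaled to have integer coefficients of absolute value at most $2^\beta$. We write $\log$ for the binary logarithm.

The *level* of a constraint is the largest index of a variable occurring in it, or $0$ if there is none. For a finite system $S$, the sets $S_{\le k}$ and $S_{<k}$ consist of its constraints of level at most $k$ and less than $k$, respectively.

The *resolvent at level $k$* of two level-$k$ constraints $x_k+p$ and $-x_k+q$ is $p+q$. The pair is a *$k$-conflict* for an assignment $\sigma$ if $\sigma$ violates this resolvent.

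CRA starts from an arbitrary assignment and visits the levels in increasing order. At a violated level without conflicts it changes the value of the variable. If there are conflicts, a *conflict selection rule* picks one, and the algorithm adds its resolvent and jumps back to the level of that resolvent. We need only the following property, which is immediate from Algorithm 1 of [14].

> **(P)** If $\sigma$ satisfies $S_{<k}$ and has a $k$-conflict, then the first inference of CRA, started from $(S,\sigma)$, adds the resolvent of a $k$-conflict for $\sigma$.

In time bounds we assume that the conflict selection rule takes polynomial time. We use Farkas' lemma, Carathéodory's theorem and basic facts about polyhedral cones without comment; see [21].

## 3 Fourier-Motzkin Elimination and Chernikov's Rule

Let $T$ be a system over $x_1,\dots,x_k$, and let $j<k$. Consider the nonnegative multipliers $\lambda$ on the constraints of level greater than $j$ for which $\sum\lambda_c c$ has level at most $j$. They form a pointed cone. If $\lambda$ spans an extreme ray of this cone, we call $\sum\lambda_c c$ a *$(j,k)$-resolvent* of $T$. The $(k-1,k)$-resolvents are the resolvents at level $k$.

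**Lemma 1.** *(i) A $(j,k)$-resolvent uses at most $k-j+1$ constraints and is determined by them. If they have size at most $\beta$, it has size at most $(k-j+1)^2\beta$.*

*(ii) Every nonnegative combination of $T$ of level at most $j$ is a nonnegative combination of $T_{\le j}$ and the $(j,k)$-resolvents. These constraints define the projection of the solution set onto $x_1,\dots,x_j$.*

*Proof.* The cone is cut out of an orthant by $k-j$ equations. On the support of an extreme ray these equations have a one-dimensional solution space. So the support has $p\le k-j+1$ elements. By Cramer's rule the coefficients of the combination can be taken to be $p\times p$ determinants, bounded by $p!\,2^{p\beta}\le2^{p^2\beta}$.

For (ii), decompose the multipliers into extreme rays and apply Farkas' lemma. ∎

A *derivation* from $S$ is a sequence of *lines*. Each is a member of $S$ or a positive combination of two earlier lines. It is a *refutation* if its last line is a negative constant. It is *ordered* if every derived line is a resolvent in the sense of Section 2.

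Each line carries a vector $\lambda\ge0$ of multipliers on $S$, whose support is its *index set*. We define the *excess* of a line as

$$|\text{index set}|-(\text{number of variables absent from the line})-1 .$$

Chernikov's rule [4], as stated in [14], rejects a line of level $l$ whose index set has more than $n-l+1$ elements. A line of level $l$ omits at least $n-l$ variables. Hence every line accepted by the rule has excess at most $0$, for whichever order the rule is applied.

## 4 Conflict Resolution with Restarts

A *restart* interrupts CRA after an inference, deletes some derived constraints, and starts CRA again from a new assignment. Input constraints are never deleted. A *guide* is an algorithm that chooses the deletions and assignments. It cannot add constraints: every inference is made by CRA itself.

We call $S$ *strictly satisfiable* if some assignment $z$ has $c(z)>0$ for all $c\in S$. The same $z$ is then strict for every derived constraint.

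For a strictly satisfiable $T$, let $K(T,j)$ be the cone of affine functions of $x_1,\dots,x_j$ that are nonnegative on all solutions of $T$. It consists of the nonnegative combinations of $T\cup\{1\}$ of level at most $j$. Its nonzero members are positive at $z$, so it is pointed.

A nonconstant function spanning an extreme ray of $K(T,j)$ is called a *$j$-facet* of $T$. These are exactly the facet-defining inequalities of the projection onto $x_1,\dots,x_j$.

**Theorem 1.** *There is a deterministic guide with the following property. Let $S$ be a strictly satisfiable system of $m$ constraints of size at most $\beta$, and let $u$ be a given $j$-facet of $S$, where $1\le j<n$. For every variable order and every conflict selection rule, CRA with restarts derives $u$ using at most $(n+1)^{\lceil\log n\rceil}$ inferences. It stores $O(n\log n)$ derived constraints at a time, each of size $n^{O(\log n)}\beta$. The whole computation, including the guide, takes $n^{O(\log n)}(m\beta)^{O(1)}$ bit operations.*

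The guide is Algorithm 1, in which $S$ denotes the current system. It exploits the fact that a facet has small coefficients however it was derived. So any growth of coefficients inside a recursive call disappears when the call returns.

**Algorithm 1** Derive$(u,j,k)$

**Precondition:** $j<k$, and $u$ is a $j$-facet of $S_{\le k}$.
**Effect:** $S$ becomes $S\cup\{u\}$.

```
1: if u is in S then return
2: if k = j+1 then
3:     restart CRA from the assignment of Lemma 3
4:     let it make one inference and return
5: i := floor((j+k)/2)
6: write u as a nonnegative combination of 1 and
       i-facets v_1, ..., v_t of S_{≤k}, with t ≤ i+1
7: for l = 1, ..., t do Derive(v_l, i, k)
8: Derive(u, j, i)
9: delete the constraints added in line 7, except u
```

We first prove three lemmas. In all of them the current system is strictly satisfiable.

**Lemma 2.** *A $j$-facet of $S_{\le k}$ that is not in $S$ is a $(j,k)$-resolvent of $S_{\le k}$.*

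*Proof.* By Lemma 1(ii), the cone $K(S_{\le k},j)$ is generated by $1$, the set $S_{\le j}$ and the $(j,k)$-resolvents. Every extreme ray contains a generator. ∎

**Lemma 3.** *Let $u\notin S$ be a $(k-1)$-facet of $S_{\le k}$. In polynomial time one can find an assignment from which the first inference of CRA adds $u$, for every conflict selection rule.*

*Proof.* Let $G$ consist of $S_{<k}$ and all resolvents at level $k$ other than $u$. It is satisfiable, lies in $K(S_{\le k},k-1)$, and contains no positive multiple of $u$.

Since $u$ spans an extreme ray, it is not a nonnegative combination of $G\cup\{1\}$. Hence some assignment $\sigma$ satisfies $G$ and violates $u$. Linear programming finds one in polynomial time.

This $\sigma$ satisfies $S_{<k}$. By Lemma 2, $u$ is a resolvent at level $k$, so $\sigma$ has a $k$-conflict. Since $\sigma$ satisfies all other resolvents, every $k$-conflict has resolvent $u$. Now apply (P). ∎

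**Lemma 4.** *Line 6 of Algorithm 1 can be performed in polynomial time.*

*Proof.* We use the following result [7, Theorems 6.4.9 and 6.5.11]. Suppose that the vertices of a rational polytope have polynomial encoding length and that linear functions can be optimised over it in polynomial time. Then any given rational point of the polytope can be written, in polynomial time, as a convex combination of affinely independent vertices.

Find a strict solution $z$ by linear programming, and put
$$P=\{v\in K(S_{\le k},i): v(z)=1\}.$$
This set has dimension at most $i$. It is a linear image of an explicitly given polytope of multipliers, so the result applies. Its vertices span the extreme rays of $K(S_{\le k},i)$. It remains to decompose $u/u(z)\in P$ into at most $i+1$ vertices. ∎

*Proof of Theorem 1.* Run Derive$(u,j,n)$. We show by induction on $k-j$ that a call satisfying the precondition has the stated effect. The case $k=j+1$ is Lemma 3.

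In line 7, each completed call adds only a consequence of $S_{\le k}$. So $K(S_{\le k},i)$ does not change, and the precondition holds for every $v_l$.

After line 7, all the $v_l$ belong to $S_{\le i}$. Therefore
$$u\in K(S_{\le i},j)\subseteq K(S_{\le k},j).$$
Since $u$ spans an extreme ray of the larger cone, it spans one of the smaller cone. This is the precondition for line 8. Line 9 then leaves $u$ as the only addition.

Each recursive call replaces $k-j$ by at most $\lceil(k-j)/2\rceil$, so the recursion has depth at most $D=\lceil\log n\rceil$. A call makes at most $n+1$ further calls, and inferences occur only at the leaves. This gives at most $(n+1)^D$ inferences. Each active call holds at most $n$ constraints from line 7, which gives the storage bound.

We claim that when a call at depth $d$ begins, all of $S$ has size at most $(n+1)^{2d}\beta$. This is true for $d=0$. By Lemmas 1 and 2, the functions $u$ and $v_l$ of a call at depth $d$ have size at most $(n+1)^{2d+2}\beta$. Each of its recursive calls starts from the same $S$ enlarged only by some of the $v_l$. This proves the claim.

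Thus every constraint has size $n^{O(\log n)}\beta$. By Lemmas 3 and 4, the work within one call is polynomial in $m$, $n$ and this size. ∎

For an arbitrary system $S$, introduce a new lowest variable $x_0$ and put $S^+=\{c+x_0: c\in S\}$. This is the usual auxiliary system of the first phase of the simplex method. It is strictly satisfiable, since $x_0$ can be made large.

**Corollary 1.** *Let $S$ be unsatisfiable. For every order on its variables and every conflict selection rule, CRA with guided restarts derives from $S^+$ a constraint $x_0-\theta$ with $\theta>0$ in $n^{O(\log n)}(m\beta)^{O(1)}$ bit operations. In particular, $S$ has an ordered refutation of that total bit size in every order.*

*Proof.* The projection of the solutions of $S^+$ onto $x_0$ is nonempty, closed and upward closed. It does not contain $0$. So it equals $[\theta,\infty)$ with $\theta>0$. The guide computes $\theta$ and applies Theorem 1 to the facet $x_0-\theta$. Substituting $x_0=0$ in every line gives the refutation. ∎

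If only inferences are counted, a simpler guide suffices. It amounts to applying Carathéodory's theorem at each level.

**Proposition 1.** *Under the assumptions of Theorem 1, there is a guide that derives $u$ with at most $n(n+1)/2$ inferences.*

*Proof.* Take $i=k-1$ in line 5. The correctness proof is unchanged, and at most $k$ inferences occur at level $k$. ∎

For this simpler guide our bound on the size of the constraints is exponential.

## 5 The Cost of Chernikov's Rule

We now show that short refutations may have to contain lines of large excess.

**Theorem 2.** *For every $N\ge2$ there is an unsatisfiable system $H_n$ of $n+1$ constraints of size $O(n\log n)$ in $n=2N-1$ variables with the following property. For every integer $r\ge0$, a refutation of $H_n$ whose lines all have excess at most $r$ contains at least*
$$(4/3)^{\lfloor (N-2r)/(6r+1)\rfloor}$$
*derived lines.*

The refutation need not be ordered, and its steps need not cancel a variable.

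*Example 1.* The construction starts from the $N$ pairs of constraints
$$w_t-w_{t+1}\pm y_t-1\ge0\qquad(1\le t\le N),$$
where $w_1=w_{N+1}=0$. Eliminating the $w_t$ gives the $2^N$ constraints $\pm y_1\pm\dots\pm y_N\ge N$.

Suppose that we then cancel $y_N,\dots,y_1$, exactly one variable per step, under Chernikov's rule. A line on $y_1,\dots,y_d$ can use only one constraint from each of the first $d$ pairs. Its premises must be the two extensions of its sign pattern. So all $2^N$ patterns are needed.

This system has two shortcuts. One can eliminate the $y_t$ first, or add two opposite sign patterns and cancel all the $y_t$ at once. We remove the first shortcut by a change of variables that makes all orders nearly equivalent. We remove the second by a small perturbation. ∎

Write a vector $\lambda\in\mathbb Q^{2N}$ as $N$ pairs $(\lambda_t^+,\lambda_t^-)$, and put $s_t=\lambda_t^++\lambda_t^-$. Define linear forms $h_1,\dots,h_n$ by
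$$h_t(\lambda)=s_t-s_{t+1}\quad(1\le t<N),\qquad h_{2N-t}(\lambda)=\lambda_t^+-\lambda_t^-\quad(1\le t\le N).$$

Let $\varepsilon=1/(90n^4)$ and $Q=2^{6(n+1)}$. For vectors $\xi_1,\dots,\xi_n\in\{1/Q,2/Q,\dots,1\}^{2N}$, chosen below, put
$$a_i(\lambda)=\sum_{l=1}^n(\varepsilon i)^{l-1}h_l(\lambda)+\varepsilon^n\,\xi_i\cdot\lambda .$$

The system $H_n$ has one constraint
$$\sum_{i=1}^n a_i(e)\,x_i-1\ge0$$
for each of the $2N$ unit vectors $e$. In a line with multipliers $\lambda$, the coefficient of $x_i$ is $a_i(\lambda)$. Multiplying by $Q\varepsilon^{-n}$ shows that the constraints have size $O(n\log n)$.

For a set $I$ of constraints and a set $E$ of variable indices, let $L(I,E)$ be the space of vectors supported on $I$ on which $a_i$ vanishes for all $i\in E$.

**Lemma 5.** *The $\xi_i$ can be chosen so that the following hold for all $I,E,I',E'$.*

*(i) $\dim L(I,E)=\max(0,|I|-|E|)$.*

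*(ii) Let $W=L(I,E)+L(I',E')$, and let $C$ be a set of variable indices disjoint from $E\cup E'$. If all $a_i$ with $i\in C$ vanish on some nonzero vector of $W$, then $|C|<\dim W$.*

*Proof.* Choose all entries independently and uniformly. A fixed nonzero vector is annihilated by $a_i$ with probability at most $1/Q$. So if a nonzero subspace does not depend on $\xi_i$, imposing $a_i=0$ lowers its dimension by one, except with probability at most $1/Q$.

For (i), impose the equations indexed by $E$ one at a time on the vectors supported on $I$. For (ii), condition on the $\xi_i$ with $i\in E\cup E'$, which fixes $W$, and impose the equations indexed by $C$.

Each instance fails with probability at most $n/Q$. There are at most $2\cdot2^{5(n+1)}$ instances, so the total failure probability is at most $n/2^n<1$. ∎

Fix such a choice. The next lemma says that the absence of any $e$ variables has approximately the same effect as eliminating the first $e$ variables in Example 1. Put $\delta=1/(30n)$.

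**Lemma 6.** *Suppose that $\|\lambda\|_1=N$ and $a_i(\lambda)=0$ for $e$ different indices $i$. Then $|h_l(\lambda)|\le\delta$ for all $l\le e$.*

*Proof.* Let $P(\zeta)=\sum_p h_p(\lambda)\zeta^{p-1}$. Its coefficients have absolute value at most $N\le n$. Choose $l$ of the given indices, and let $\zeta_1,\dots,\zeta_l$ be the corresponding numbers $\varepsilon i$.

At these points $|P|\le n\varepsilon^n$, and they are at least $\varepsilon$ apart. So the divided difference
$$\Delta=\sum_{p=1}^l\frac{P(\zeta_p)}{\prod_{q\ne p}(\zeta_p-\zeta_q)}$$
satisfies $|\Delta|\le n^2\varepsilon$.

On the other hand,
$$\Delta=h_l(\lambda)+\sum_{p>l}h_p(\lambda)\,\gamma_{p-l},$$
where $\gamma_q$ is the sum of all monomials of degree $q$ in $\zeta_1,\dots,\zeta_l$. Since $0<\zeta_p\le\varepsilon n$,
$$\sum_{q\ge1}\gamma_q=\prod_p(1-\zeta_p)^{-1}-1\le(1-n^2\varepsilon)^{-1}-1\le2n^2\varepsilon .$$
Hence $|h_l(\lambda)|\le n^2\varepsilon+2n^3\varepsilon\le\delta$. ∎

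**Lemma 7.** *$H_n$ is unsatisfiable.*

*Proof.* There are $n$ forms $a_i$ in $n+1$ coordinates, so they have a common zero $\lambda$ with $\|\lambda\|_1=N$. By Lemma 6, $|h_l(\lambda)|\le\delta$ for all $l$. Hence any two entries of $\lambda$ differ by at most $N\delta\le1/30$.

Some entry has absolute value at least $1/2$, so all entries have the same sign. Take them positive. The corresponding combination of $H_n$ is $-N\ge0$. ∎

Fix a refutation whose lines have excess at most $r$. Scale each line so that its multipliers sum to $N$. Let $d(c)$ be the number of variables occurring in a line $c$. We say that pair $t$ is *decided* in $c$ if one of its two multipliers is zero.

**Lemma 8.** *(i) Every input line $c$ has $d(c)=n$.*

*(ii) If $c'$ is a premise of $c$, then $d(c')\le d(c)+2r+1$.*

*(iii) Suppose that $d(c)\le N$. Then $s_t\ge29/30$ for all $t$. For $t>d(c)$, both multipliers of pair $t$ lie in $[7/15,8/15]$. All but at most $r$ of the pairs $t\le d(c)$ are decided.*

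*Proof.* A line with index set $I$ and set of absent variables $E$ has a nonzero multiplier vector in $L(I,E)$. By Lemma 5(i),
$$1\le\dim L(I,E)=|I|-|E|\le r+1 .$$
For an input line $|I|=1$, so $E$ is empty. This proves (i).

For (ii), let $C$ be the set of variables that occur in a premise of $c$ but not in $c$. Each of them occurs in both premises. Apply Lemma 5(ii) to the spaces of the two premises and the multiplier vector of $c$. It gives $|C|<2r+2$.

For (iii), put $d=d(c)$. The line omits $2N-1-d\ge N-1$ variables. By Lemma 6, consecutive sums $s_t$ differ by at most $\delta$. Their average is $1$, so $|s_t-1|\le1/30$. The same lemma gives $|\lambda_t^+-\lambda_t^-|\le\delta$ for $t>d$. The first two assertions follow.

The bound on the excess gives $|I|\le2N-d+r$, so at least $d-r$ multipliers are zero. By the first two assertions they lie in distinct pairs $t\le d$. ∎

*Proof of Theorem 2.* Put $b=6r+1$ and $J=\lfloor(N-2r)/b\rfloor$. We may assume $J\ge1$.

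The multiplier vector of a derived line is a convex combination of those of its two premises. Start at the last line and walk backwards, choosing each premise with its weight in this combination, until an input line is reached. The multiplier vectors along this finite walk form a martingale. A multiplier that has become zero stays zero.

The walk starts with $d=0$ and ends with $d=n$. For $0\le j\le J$, let $\tau_j$ be the first time at which $d\ge jb$. By Lemma 8(ii), at time $\tau_j$ we have
$$jb\le d\le jb+2r\le N. \tag{1}$$
In particular, the line at time $\tau_J$ is a derived line. It suffices to show that each particular line $c$ is reached at time $\tau_J$ with probability at most $(3/4)^J$.

We may assume $d(c)\le N$. By Lemma 8(iii), for each $t$ we can choose a sign $\pi_t$ such that $\lambda_t^{\pi_t}$ is positive in $c$. For $1\le j\le J$ put
$$B_j=\{t:(j-1)b+2r<t\le jb\},\qquad Y_j=\sum_{t\in B_j}\lambda_t^{\pi_t},$$
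where $Y_j$ is evaluated at the current line of the walk. Then $|B_j|=4r+1$, and $Y_j$ is a nonnegative martingale.

At time $\tau_{j-1}$, every $t\in B_j$ exceeds $d$, by (1). Lemma 8(iii) gives
$$Y_j\le\tfrac8{15}(4r+1)\quad\text{at time }\tau_{j-1}.$$
Let $A_j$ be the event that $Y_j\ge\frac{29}{30}(3r+1)$ at time $\tau_j$. By optional stopping and Markov's inequality, its probability conditional on the walk up to $\tau_{j-1}$ is at most
$$\frac{16}{29}\cdot\frac{4r+1}{3r+1}\le\frac{64}{87}<\frac34 .$$
The events $A_1,\dots,A_{j-1}$ are determined by that part of the walk. So all of $A_1,\dots,A_J$ hold with probability at most $(3/4)^J$.

Now suppose that the walk is at $c$ at time $\tau_J$. At time $\tau_j$, at least $3r+1$ pairs in $B_j$ are decided, by (1) and Lemma 8(iii). Zeros persist until $c$, so in each of these pairs the nonzero multiplier is $\lambda_t^{\pi_t}$. It equals $s_t\ge29/30$. Thus every $A_j$ holds, which proves the required bound. ∎

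This answers the worst-case form of the second question of [14].

**Corollary 2.** *On $H_n^+$, guided CRA derives a positive lower bound on $x_0$ with $O(n^2)$ inferences, and with another guide it does so in time $n^{O(\log n)}$. If the derived constraints must obey Chernikov's rule, at least $(4/3)^{(n+1)/2}$ inferences are needed, even with restarts, deletions and changes of order.*

*Proof.* The upper bounds are Proposition 1 and Corollary 1. The variable $x_0$ occurs in every line, so substituting $x_0=0$ gives a refutation of $H_n$ with the same excesses. Apply Theorem 2 with $r=0$. ∎

Theorem 2 also shows that a refutation of $H_n$ of polynomial length must contain a line of excess $\Omega(n/\log n)$. The trade-off is close to optimal.

**Proposition 2.** *For every order and every $r\ge0$, each unsatisfiable system has an ordered refutation with excess at most $r$ and at most $(r+3)(r+2)^{\lceil n/(r+1)\rceil}$ lines.*

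*Proof.* Let $\Lambda_e$ be the cone of nonnegative multipliers that cancel the top $e$ variables. Some extreme ray of $\Lambda_n$ yields a negative constant. We show how to derive any extreme $\lambda\in\Lambda_e$. For $e=0$ it is an input line.

Otherwise put $e'=\max(0,e-r-1)$. The vectors of $\Lambda_{e'}$ supported within the support of $\lambda$ form a face of dimension at most $r+2$. So $\lambda$ is generated by at most $r+2$ extreme rays of $\Lambda_{e'}$, which we derive recursively.

Eliminate the next $e-e'$ variables from these lines. At each level keep at most $r+2$ lines that still generate $\lambda$. Every new line omits at least $e-r$ variables. Its index set lies in the support of $\lambda$, which has at most $e+1$ elements, so its excess is at most $r$. By extremality, the last level yields $\lambda$ itself.

The length satisfies $\ell(e)\le(r+2)\,\ell(e')+(r+1)(r+2)$ and $\ell(0)=1$, which gives the bound. ∎

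## 6 Doing without the Guide

The guide of Section 4 could decide the system by itself. We now give a slower strategy that uses no other solver. It resolves on $b=\lceil\sqrt n\,\rceil$ variables at a time and selects conflicts by Clarkson's reweighting method [5].

Every satisfiable system has a unique *least solution*, which minimises $(|x_1|,|x_2|,\dots)$ lexicographically. It gives each variable in turn the value nearest to $0$ that can be extended to a solution.

**Algorithm 2** Solve$(k,S)$

**Input:** A system $S$ over $x_1,\dots,x_k$.
**Output:** Its least solution, or "unsatisfiable".

```
 1: if k = 0 then return "unsatisfiable" if S contains a negative
        constant, and the empty assignment otherwise
 2: j := max(0, k-b);  F := the (j,k)-resolvents of S;  M := |F|
 3: give every member of F weight 1
 4: loop
 5:     R := q = 2n(n+1)·ceil(log(M+1)) independent draws from F,
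            with probabilities proportional to the weights
 6:     T := S_{≤j}
 7:     repeat
 8:         σ := Solve(j, T)
 9:         if σ = "unsatisfiable" then return "unsatisfiable"
10:         if σ violates some c in R then add one such c to T
11:     until σ satisfies R
12:     V := the members of F violated by σ
13:     if V is empty then return the least extension of σ satisfying S
14:     if weight(V) ≤ weight(F)/(2n) then double all weights in V
```

As in CRA, a constraint is added to $T$ only when a solution of $T$ violates it. So no addition is redundant.

**Theorem 3.** *For every variable order and every system $S$ of $m\ge1$ constraints of size at most $\beta$, Solve$(n,S)$ is correct and takes $(m+n)^{O(\sqrt n)}\beta^{O(1)}$ bit operations in expectation.*

**Lemma 9.** *Every system $U$ over $j$ variables has a subset $B$ of at most $j+1$ constraints that is unsatisfiable if $U$ is, and otherwise has the same least solution as $U$. If the least solution of a subset of $U$ violates $U$, then it violates $B$.*

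*Proof.* The unsatisfiable case is Helly's theorem. Otherwise let $\rho$ be the least solution of $U$. Let $Z$ be the set of points $x\ne\rho$ such that $\rho_i(x_i-\rho_i)<0$ at the first index $i$ where $x_i\neq\rho_i$.

The set $Z$ is convex and contains every point that precedes $\rho$ in the lexicographic comparison. It contains no solution of $U$, since a small step from $\rho$ towards such a solution would improve $\rho$. By Helly's theorem, some $B\subseteq U$ with $|B|\le j+1$ has no solution in $Z$. Its least solution is $\rho$.

The least solution of a subset of $U$ is no greater than $\rho$. If it satisfies $B$, it therefore equals $\rho$. ∎

*Proof of Theorem 3.* By Lemma 1, the system $U=S_{\le j}\cup F$ defines the projection of $S$, and always $T\subseteq U$. So line 9 is correct by induction on $k$.

At line 13, $\sigma$ is the least solution of $U$. To extend it to $x_i$ for $j<i\le k$, choose the value nearest to $0$ allowed by $S_{\le i}$ and, if $i<k$, the $(i,k)$-resolvents. This proves correctness.

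We next bound the number of rounds of the outer loop. We may assume $M\ge1$. Apply Lemma 9 to $U$, obtaining $B$ with $|B|\le n$. Every doubling in line 14 affects a member of $B$. After $t\ge1$ doublings,
$$2^{t/n}\le\operatorname{weight}(F)\le M\Bigl(1+\frac1{2n}\Bigr)^t .$$
Hence $t\le6n\ln M$.

By Lemma 9 applied to $T$, the assignment at line 12 is the least solution of $S_{\le j}$ together with at most $n$ members of $F$. There are at most $(M+1)^n$ such candidates, and they do not depend on $R$.

A candidate that violates more than a $1/(2n)$ fraction of the weight satisfies $R$ with probability at most
$$e^{-q/(2n)}\le(M+1)^{-n-1}.$$
So each round returns or doubles with probability at least $1/2$. The expected number of rounds is at most $12n\ln M+2$, and each makes at most $q+1$ recursive calls.

If $|S|\le s$, then $M+1\le(s+1)^{b+1}$ and $q=O(n^3\log s)$. A recursive call receives at most $|S|+q$ constraints, and the recursion has depth $\lceil n/b\rceil\le b$. Choose $s=(m+n)^C$ with an absolute constant $C$ large enough that $m+bq\le s$. By induction on the depth, every system has at most $s$ constraints.

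Each invocation therefore makes $(m+n)^{O(1)}$ recursive calls in expectation. Its other work takes $(m+n)^{O(b)}$ expected arithmetic operations, because the resolvents are found by examining subsets of at most $b+1$ constraints. These bounds hold conditionally on the preceding computation. Over depth at most $b$ they give $(m+n)^{O(b)}$ operations.

By Lemma 1, all constraints have size at most $(b+1)^{2b}\beta$. The weights have polynomial length. A least solution solves a nonsingular system of equations $c=0$ and $x_i=0$, so its length is polynomial in $n$ and the size of the constraints. The bit bound follows. ∎

## 7 Related Work

The closest work is [14], which proves termination of CRA and non-redundancy of its inferences. Related model-driven procedures appear in [6, 16, 17]. Cheung [3] proves an exponential worst case for the related bound propagation algorithm.

Chernikov [4] and Kohler [13] introduced the classical redundancy tests. Singly exponential bounds for elimination are obtained through redundancy removal in [9, 12] and through case splitting in FMplex [18]. We know of no published subexponential time bound for elimination in a prescribed order.

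Bremner [2] shows that incremental convex hull algorithms can produce superpolynomial intermediate results for every insertion order. Such bounds concern algorithms that compute an entire intermediate polyhedron. Theorem 2 also applies when an algorithm generates only the lines that its final refutation uses.

Several of our techniques have well-known sources. Steering a conflict-driven solver by restarts follows [1, 19]. The halving recursion follows Savitch [20], and controlling coefficients through determinants goes back to the analysis of Gaussian elimination; see [21]. The random walk in Section 5 is a form of Haken's bottleneck counting [8].

The weight argument in Section 6 is Clarkson's [5]. Our addition is to alternate it with elimination of blocks of variables. The resulting bound has the form of Kalai's original bound for a randomised simplex method [10]; sharper subexponential bounds appear in [15].

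Theorem 1 plays a role similar to the Kalai-Kleitman diameter bound [11]: it limits the cost of the best run without supplying a cheap rule for finding it. Linear programming itself takes polynomial time [7], and a recent preprint [22] presents a strongly polynomial algorithm. We do not use the latter.

## 8 Conclusions

With guided restarts, deletion and one auxiliary variable, conflict resolution refutes every unsatisfiable system in quasi-polynomial time in every order. A randomised block variant takes subexponential time without a guide. Both bounds depend on deriving constraints that Chernikov's rule would reject, since obeying the rule forces exponential length on $H_n$.

Two questions remain open. We do not know whether ordered refutations of polynomial bit size exist in every order. We also do not know whether quasi-polynomial time can be reached by a strategy that does not call a linear programming solver.

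## References

1. A. Atserias, J. K. Fichte, and M. Thurley. Clause-learning algorithms with many restarts and bounded-width resolution. *J. Artif. Intell. Res.*, 40, 2011.
2. D. Bremner. Incremental convex hull algorithms are not output sensitive. *Discrete Comput. Geom.*, 21, 1999.
3. K. K. H. Cheung. Bound propagation for linear inequalities revisited. Optimization Online, 2020.
4. S. N. Chernikov. *Linejnye Neravenstva*. Nauka, 1968.
5. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.
6. S. Cotton. Natural domain SMT: A preliminary assessment. In *FORMATS*, 2010.
7. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
8. A. Haken. The intractability of resolution. *Theoret. Comput. Sci.*, 39, 1985.
9. R.-J. Jing, M. Moreno Maza, and D. Talaashrafi. Complexity estimates for Fourier-Motzkin elimination. arXiv:1811.01510, 2018.
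10. G. Kalai. A subexponential randomized simplex algorithm. In *STOC*, 1992.
11. G. Kalai and D. J. Kleitman. A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bull. Amer. Math. Soc.*, 26, 1992.
12. S. Khanna. Accelerating Fourier-Motzkin elimination: redundancy removal and the choice of variable elimination order. arXiv:2609.07960, 2026.
13. D. A. Kohler. *Projections of Convex Polyhedral Sets*. PhD thesis, University of California, Berkeley, 1967.
14. K. Korovin, N. Tsiskaridze, and A. Voronkov. Conflict resolution. In *CP*, LNCS 5732, pages 509–523, 2009.
15. J. Matoušek, M. Sharir, and E. Welzl. A subexponential bound for linear programming. *Algorithmica*, 16, 1996.
16. K. L. McMillan, A. Kuehlmann, and M. Sagiv. Generalizing DPLL to richer logics. In *CAV*, 2009.
17. L. de Moura and D. Jovanović. A model-constructing satisfiability calculus. In *VMCAI*, 2013.
18. J. Nalbach, V. Promies, E. Ábrahám, and P. Kobialka. FMplex: A novel method for solving linear real arithmetic problems. arXiv:2310.00995, 2023.
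19. K. Pipatsrisawat and A. Darwiche. On the power of clause-learning SAT solvers as resolution engines. *Artif. Intell.*, 175(2), 2011.
20. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.*, 4(2), 1970.
21. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
22. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.
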